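# REFORMULATION OF NONMONOTONE VARIATIONAL INEQUALITIES ON A SIMPLEX AND THE APPROXIMATION THRESHOLD OF MULTIPLAYER GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a variational inequality on the canonical simplex whose operator is a polynomial of degree $m-1$, with Bernstein coefficients in an interval of length one. No monotonicity is assumed. For each $\delta>0$ we construct a smooth bound-constrained reformulation, with a bounded initial level set, such that every stationary point yields a point with gap at most $1-2/m+2^{1-m}/m+\delta$. For fixed $m$ and $\delta$, the construction also gives a polynomial-time algorithm for Nash equilibria of this accuracy in $m$-player normal-form games with payoffs in $[0,1]$. Conversely, if $m\ge3$ and the exponential time hypothesis for PPAD holds, no polynomial-time algorithm attains a constant accuracy below $1-2/m$ in either problem. Under that hypothesis, both approximation thresholds are therefore determined to within $2^{1-m}/m$.

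**Key words.** variational inequalities, reformulation, stationary points, approximate Nash equilibria, computational complexity

**AMS subject classifications.** 90C33, 91A06, 68Q17

## 1. Introduction.

We ask what a minimization reformulation can guarantee when the underlying operator is not monotone. The variational inequality problem $VIP(G,X)$ consists of finding a zero in $X$ of

$$\operatorname{gap}(x)=\max_{z\in X}\langle G(x),x-z\rangle .$$

Andreani and Martínez [3] reduced a large class of such problems to the case in which $X$ is a simplex. Their reformulations have bounded initial level sets for every continuous operator, and their stationary points are solutions if the operator is smooth and monotone. They recommended trying the reformulations without monotonicity too, but gave no guarantee for the point found in that case. We give such a guarantee for polynomial operators, and we show that it is close to the best that any efficient method can give.

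The principal example is a game with $m$ players and multilinear payoffs $u_i$, whose values at pure profiles lie in $[0,1]$. The regret of player $i$ at a mixed profile $x$ is

$$\operatorname{reg}_i(x)=\max_{z_i}u_i(z_i,x_{-i})-u_i(x).$$

The profile is an *$\varepsilon$-equilibrium* if no regret exceeds $\varepsilon$. Let $\varepsilon_m^*$ be the infimum of the accuracies that can be attained in time polynomial in the size of the payoff tables, with $m$ fixed.

For $m=2$, Tsaknakis and Spirakis [24] obtained $\varepsilon_2^*\le0.3393$ from the stationary points of a merit function. This was lowered to $1/3$ in [8] and to about $0.30954$ in [16]. See [22] for symmetric games. For three players, the best earlier bound known to us is $1/2$ [17]. Adding one player turns an accuracy $\alpha$ into $1/(2-\alpha)$ [6, 13], which gives $1-(1+o(1))/m$. Tang, Ding, and Fang [23] recently obtained $1-\sigma/m$ for large $m$ and every $\sigma<\sigma_\star\approx1.5867$. In the other direction, Rubinstein [21] proved that $\varepsilon_2^*$ exceeds a small unspecified constant, assuming the exponential time hypothesis (ETH) for PPAD [4]. Hardness amplification with a constant number of players is studied in [9].

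Define

$$\varepsilon_m=1-\frac2m+\frac{2^{1-m}}m .$$

Our main result is that, for every $m\ge3$,

$$1-\frac2m\ \le\ \varepsilon_m^*\ \le\ \varepsilon_m . \tag{1.1}$$

The upper bound is unconditional, and the lower bound assumes ETH for PPAD. Under this hypothesis, $1/3\le\varepsilon_3^*\le5/12$, $0.8\le\varepsilon_{10}^*\le0.8002$, and $m(1-\varepsilon_m^*)\to2$. The same bounds hold for the gap of polynomial operators of degree $m-1$ on a single simplex, with the normalization stated in the abstract.

Both bounds come from one count. Suppose that each player draws her strategy from a long list of successive best responses. Only the player who draws the latest entry is sure to be responding to the others. This is the argument behind the bound for fictitious play in [7]. The skew-symmetric part of the Jacobian is monotone, so it can be treated implicitly, and doing so protects the second latest player as well. For the lower bound we build games in which at most two players can win. At any profile that does not encode the solution of a hard problem, every player can nevertheless win with high probability by deviating.

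Section 2 replaces the original problem by a chain of monotone problems, and section 3 turns the chain into one smooth minimization problem. Section 4 proves the upper bound in (1.1). Sections 5 and 6 prove the lower bound. Open questions are collected in section 7.

## 2. Reduction to the monotone form.

Let $X=\{x\in\mathbb R^n\mid x\ge0,\ Ex=\mathbf 1\}$ be a product of canonical simplices, where $Ex$ is the vector of block sums. We consider

$$G=F-P,\qquad \langle P(x),z\rangle=A(z;x,\dots,x). \tag{2.1}$$

Here $F:\mathbb R^n\to\mathbb R^n$ is monotone and continuously differentiable, possibly zero. The form $A$ is $m$-linear, $m\ge2$, and symmetric in its last $m-1$ arguments. We assume that

$$0\le A\le\omega\quad\text{on }X^m. \tag{2.2}$$

Fix an integer $d\ge1$ and introduce variables $x^1,\dots,x^d\in\mathbb R^n$. Put $t_k=k/d$, $s^0=0$, and, for $k=1,\dots,d$,

$$s^k=\frac1d\sum_{l\le k}x^l,\qquad a_k=\frac d{d-k+1},\qquad y^k=s^{k-1}+\frac{x^k}{a_k}.$$

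Our approximate solution will be the average $\hat x=s^d$. Let $J_k=P'(s^{k-1})$, and let $S_k$ and $K_k$ be its symmetric and skew-symmetric parts. Define

$$H_l=a_lF(y^l)-K_lx^l-\sum_{k<l}\frac{a_kF(y^k)+S_kx^k}{d-k},\qquad l=1,\dots,d. \tag{2.3}$$

The operator $H_l$ depends only on $x^1,\dots,x^l$. Its Jacobian with respect to $x^l$ is $F'(y^l)-K_l$, so it is monotone in $x^l$. The problems $VIP(H_l,X)$ can therefore be solved one after another. A single skew-symmetric subproblem was used for bimatrix games in [6], and weights that depend on the number of remaining steps occur in [25].

**THEOREM 2.1.** *Assume* (2.1) *and* (2.2). *Suppose that $x^1,\dots,x^d\in X$ satisfy*

$$\langle H_l,z-x^l\rangle\ge-\tau\qquad\forall\,z\in X,\ l=1,\dots,d. \tag{2.4}$$

*Then*

$$\operatorname{gap}(\hat x)\le\tau+\omega\Big(\varepsilon_m+\frac{m+1}d\Big).$$

*Proof.* Fix $z\in X$. Put $z^k=\frac1{d-k}\sum_{l>k}x^l$ for $0\le k<d$, and $z^d=z$. Define

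$$h_k=\langle S_kx^k,z^k\rangle,\qquad c_k=(m-1)t_{k-1}^{m-2},$$

with $0^0=1$. Since $s^{k-1}\in t_{k-1}X$, (2.2) gives $0\le h_k\le\omega c_k$. Adding the inequalities (2.4) and using $\langle K_kx^k,x^k\rangle=0$, we obtain

$$-d\tau\le\sum_{k=1}^d\Big[a_k\langle F(y^k),z^k-x^k\rangle-\langle J_kx^k,z\rangle+h_k\Big].$$

The definitions give

$$\hat x-y^k=(1-t_k)(z^k-x^k),\qquad a_k(z^k-x^k)=d(z^k-z^{k-1}).$$

By the first identity and monotonicity, replacing $F(y^k)$ by $F(\hat x)$ does not decrease the sum. (For $k=d$ we have $y^d=\hat x$.) By the second identity, the resulting terms telescope. Hence

$$\langle F(\hat x),\hat x-z\rangle+\frac1d\sum_k\langle J_kx^k,z\rangle\le\tau+\frac1d\sum_kh_k. \tag{2.5}$$

Now, $\langle P(\hat x),z\rangle$ is the average of $A(z;x^{k_1},\dots,x^{k_{m-1}})$ over all tuples of indices. The tuples whose largest index is $k$ and occurs only once form a fraction $c_k/d$ of the total. They contribute $\langle J_kx^k,z\rangle/d$. Bounding the other terms by $\omega$, we get

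$$\langle P(\hat x),z\rangle\le\frac1d\sum_k\langle J_kx^k,z\rangle+\omega\Big(1-\frac1d\sum_kc_k\Big). \tag{2.6}$$

Similarly, $\langle P(\hat x),\hat x\rangle$ is the average of the nonnegative numbers $A(x^{k_0};x^{k_1},\dots,x^{k_{m-1}})$. Keep only the tuples in which the two largest indices, $l>k$, occur once each and one of them is $k_0$. For given $k$ and $l$, these contribute

$$d^{-2}\big[\langle J_kx^k,x^l\rangle+\langle J_kx^l,x^k\rangle\big]=2d^{-2}\langle S_kx^k,x^l\rangle .$$

Therefore,

$$\langle P(\hat x),\hat x\rangle\ge\frac2d\sum_k(1-t_k)h_k. \tag{2.7}$$

From (2.5)–(2.7) and $0\le h_k\le\omega c_k$,

$$\langle G(\hat x),\hat x-z\rangle\le\tau+\omega\Big(1-\frac1d\sum_kc_k\Big)+\frac\omega d\sum_k(2t_k-1)_+c_k .$$

The function $(m-1)t^{m-2}$ is nondecreasing on $[0,1]$, is bounded by $m-1$, and has integral one. So, $1-\frac1d\sum_kc_k\le(m-1)/d$ and

$$\frac1d\sum_k(2t_k-1)_+c_k\le\int_{1/2}^1(2t-1)(m-1)t^{m-2}\,dt+\frac2d=\varepsilon_m+\frac2d .$$

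This proves the bound. □

If $F=0$, each subproblem is a linear program. In fact, the problem with operator $Mx+c$ is equivalent to

$$\text{Minimize }\langle x,Mx+c\rangle+\langle\mathbf 1,\lambda\rangle\quad\text{subject to }x\in X,\ \ Mx+c+E^T\lambda\ge0, \tag{2.8}$$

and the quadratic term vanishes when $M$ is skew-symmetric.

On a single simplex $\mathcal S$, a polynomial operator of degree at most $m-1$ can be written with components $\sum g_{ij_1\dots j_{m-1}}x_{j_1}\cdots x_{j_{m-1}}$, where the coefficients are symmetric in the $j$'s. These are its *Bernstein coefficients*.

**COROLLARY 2.2.** *Fix $m\ge2$ and $\delta>0$. If $G$ has rational Bernstein coefficients of degree $m-1$ in an interval of length one, then a point of $\mathcal S$ with gap at most $\varepsilon_m+\delta$ can be found in polynomial time.*

*Proof.* Let $g^*$ be the largest coefficient, and let $A$ have coefficients $g^*-g_{ij_1\dots j_{m-1}}\in[0,1]$. Then $G=g^*\mathbf 1-P$ on $\mathcal S$, and the term $g^*\mathbf 1$ does not affect the gap. Solve the $d=\lceil(m+1)/\delta\rceil$ linear programs and apply Theorem 2.1. □

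## 3. A bounded smooth reformulation.

We apply the first merit function of [3] to each link of the chain. For $\kappa>0$, let

$$\phi_l=\|H_l+E^T\lambda^l-v^l\|^2+\kappa\|Ex^l-\mathbf 1\|^2+\langle x^l,v^l\rangle^2,$$

and consider the problem

$$\text{Minimize }\Phi=\sum_{l=1}^d\phi_l\quad\text{subject to }x^l\ge0,\ v^l\ge0,\quad l=1,\dots,d. \tag{3.1}$$

The arguments for a single link are those of [3, 12].

**THEOREM 3.1.** *For every $\theta\in(0,\kappa)$, the set of feasible points of* (3.1) *with $\Phi\le\theta$ is bounded.*

*Proof.* Let $b=\sqrt{\theta/\kappa}<1$. On this set, all block sums of $x^l$ lie in $[1-b,1+b]$. So the $x^l$ and the $H_l$ are bounded. Hence there is a constant $C$ such that $|v_j^l-\lambda_i^l|\le C$ whenever coordinate $j$ belongs to block $i$. Since $v^l\ge0$, we have $\lambda_i^l\ge-C$. If $\lambda_i^l\ge C$, then

$$(\lambda_i^l-C)(1-b)\le\langle x^l,v^l\rangle\le\sqrt\theta .$$

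Thus $\lambda^l$ and $v^l$ are bounded too. □

To start in such a set, take any $x^l\in X$, $v^l=0$, $\lambda^l=0$, and choose $\kappa>\sum_l\|H_l\|^2$.

**THEOREM 3.2.** *Assume* (2.1) *and* (2.2). *At every stationary point of* (3.1) *we have $\Phi=0$, $\hat x\in X$, and $\operatorname{gap}(\hat x)\le\omega(\varepsilon_m+(m+1)/d)$.*

*Proof.* We show that $\phi_l=0$ by backward induction on $l$. The terms $\phi_k$ with $k<l$ do not depend on $(x^l,v^l,\lambda^l)$. Those with $k>l$ are sums of squares that vanish, so their gradients vanish. Thus $(x,v,\lambda)=(x^l,v^l,\lambda^l)$ is stationary for $\phi_l$.

Write $p=H_l+E^T\lambda-v$, $\sigma=\langle x,v\rangle$, and $M=F'(y^l)-K_l$. Stationarity means that $Ep=0$ and

$$\alpha:=M^Tp+\kappa E^T(Ex-\mathbf 1)+\sigma v\ge0,\qquad\beta:=\sigma x-p\ge0,$$

with $\langle\alpha,x\rangle=\langle\beta,v\rangle=0$. Consequently,

$$0\le\langle p,M^Tp\rangle=\langle\sigma x-\beta,\alpha-\sigma v\rangle=-\sigma^3-\langle\alpha,\beta\rangle .$$

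So $\sigma=0$ and $p=-\beta\le0$. Since $Ep=0$, we get $p=0$. Finally, for any $z\in X$, $\kappa\|Ex-\mathbf 1\|^2=\langle\alpha,x-z\rangle\le0$. Hence $\phi_l=0$.

The equation $\Phi=0$ says that each $x^l$ solves $VIP(H_l,X)$. Theorem 2.1 applies with $\tau=0$. □

## 4. Games with a fixed number of players.

Let $X\subset\mathbb R^n$ be the set of mixed profiles of an $m$-player game. For $\rho$ in the canonical simplex $\mathcal S_m\subset\mathbb R^m$, define

$$A_\rho(z;w^1,\dots,w^{m-1})=\sum_{i=1}^m\frac{\rho_i}{(m-1)!}\sum_\pi u_i\big(z_i,(w_j^{\pi(j)})_{j\ne i}\big), \tag{4.1}$$

where $\pi$ ranges over the bijections from $\{j\mid j\ne i\}$ to $\{1,\dots,m-1\}$. Then (2.2) holds with $\omega=1$. Taking $F=0$, we have

$$\operatorname{gap}(x)=\sum_i\rho_i\operatorname{reg}_i(x). \tag{4.2}$$

So Theorem 2.1 bounds a weighted average of the regrets. To bound all of them we adjust the weights, in the manner of Negishi [19].

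**ALGORITHM 4.1.** Given a rational $\delta\in(0,1)$, put

$$d=\Big\lceil\frac{3(m+1)}\delta\Big\rceil,\qquad\mu=\frac\delta{3n},\qquad\Lambda=mn^m,\qquad N=\Big\lceil\frac{6\Lambda}\delta\Big(\frac{d\Lambda}\mu\Big)^d\Big\rceil .$$

*Step* 1. For each $\rho\in\mathcal S_m$ with $N\rho$ integral, compute successively the solutions $x^l$ of $VIP(H_l+\mu I,X)$, $l=1,\dots,d$, for the form $A_\rho$. Call their average $\hat x(\rho)$.

*Step* 2. Return a computed profile whose largest regret is smallest.

**THEOREM 4.2.** *Fix $m\ge2$ and $\delta$. For $m$-player normal-form games with rational payoffs in $[0,1]$, Algorithm* 4.1 *returns an $(\varepsilon_m+\delta)$-equilibrium in polynomial time.*

*Proof.* The subproblems are strongly monotone, so $\hat x(\rho)$ is well defined for all $\rho\in\mathcal S_m$. Condition (2.4) holds with $\tau=\mu n$. By Theorem 2.1,

$$\sum_i\rho_i\operatorname{reg}_i(\hat x(\rho))\le\varepsilon_m+2\delta/3\qquad\forall\,\rho\in\mathcal S_m. \tag{4.3}$$

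We next bound the dependence on $\rho$. Each component of $P'(s)y$ or $P'(s)^Ty$ is a sum of at most $n^{m-1}$ monomials of degree $m$ in $(\rho,s,y)$, with coefficients in $[0,1]$. On the unit cube, these maps are therefore $\Lambda$-Lipschitz from the maximum norm to the Euclidean norm.

Mark with a tilde the objects associated with a second weight $\tilde\rho$. Let $\Delta_l$ be the largest of $\|\rho-\tilde\rho\|_\infty$ and $\|x^k-\tilde x^k\|_\infty$, $k\le l$. Adding the two variational inequalities of step $l$ gives

$$\mu\|x^l-\tilde x^l\|\le\|H_l(\tilde x^l)-\tilde H_l(\tilde x^l)\|\le d\Lambda\Delta_{l-1}.$$

Hence $\Delta_d\le(d\Lambda/\mu)^d\|\rho-\tilde\rho\|_\infty$. Each regret is $2\Lambda$-Lipschitz on $X$ in the maximum norm. It follows that $\operatorname{reg}_i(\hat x(\rho))$ is continuous and changes by at most $\delta/3$ when $\rho$ changes by at most $1/N$.

By Brouwer's theorem, the variational inequality on $\mathcal S_m$ with operator $\rho\mapsto-\operatorname{reg}(\hat x(\rho))$ has a solution $\rho^*$. At this solution no regret exceeds the weighted average in (4.3). Some grid point lies within $1/N$ of $\rho^*$, and this proves the accuracy.

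The grid has polynomially many points. At each of them we solve a fixed number of convex quadratic programs (2.8), which can be done exactly in polynomial time [15]. □

## 5. Tools for the lower bound.

Letters used in sections 2–4 are free for reuse in this section and the next.

An instance of End-of-a-Line consists of Boolean circuits $\operatorname{Succ}$ and $\operatorname{Pred}$ of total size $\ell$. There is an edge $u\to v$ if $u\ne v$, $\operatorname{Succ}(u)=v$, and $\operatorname{Pred}(v)=u$. The zero string starts a path, and one must find another end of a path. ETH for PPAD [4, 21] asserts that this takes time $2^{\tilde\Omega(\ell)}$. We need only the following consequence:

**(H)** *No deterministic algorithm solves End-of-a-Line in time $2^{O(\ell^{2/3}\log\ell)}$.*

Let $\mathbb F$ be a field with $q$ elements and characteristic two. A *word* is an element of $\mathbb F^M$, where $M=\Theta(\ell)$ is large enough. Below, $q$ will be $O(\ell^{1/3})$. The first lemma is a version of the localization used in [21].

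In a graph of directed paths and cycles, the *chart* of a node lists the seven nodes reached from it in $-3,\dots,3$ steps, stopping at the end of a path. A *claim* is a list of seven words, each with at most $c\log\ell$ nonzero coordinates, the middle word being zero. Here $c$ is a sufficiently large absolute constant. A claim is *correct* for a word $f$ if $f$ is a node and adding $f$ to the seven words gives its chart.

**LEMMA 5.1.** *An instance defines a graph whose nodes are certain words. It consists of disjoint nontrivial paths and cycles of length at least ten. A known node $o$ starts a path, and every other end, called a* solution, *yields an answer to the instance. Moreover:*

(a) *Nodes can be recognized in polynomial time. Each node has a correct claim, computable in polynomial time.*

(b) *There is a polynomial-time rule by which an assignment to at most $c\log\ell$ coordinates* rejects *certain claims. An assignment extended by $f$ never rejects a claim that is correct for $f$. Every word $f$ extends an assignment that rejects all claims that are not correct for $f$.*

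*Proof.* Take a circuit of size $O(\ell)$ and fan-in two that computes $\operatorname{Succ}(u)$, $\operatorname{Pred}(u)$, and two flags telling whether $u$ has an outgoing and an incoming edge. Let the trace $\hat u\in\{0,1\}^b$, $b\ge3$, consist of $u$ followed by the gate values in topological order.

Nodes consist of a counter modulo $4b$ and two registers, written in binary and padded with zeros. Replace each edge $u\to v$ by a path of $4b$ steps from $(0,\hat u,0)$ to $(0,\hat v,0)$. Each step advances the counter and treats one bit. There are four phases:

1. Write $\hat v$ in the second register.
2. Erase the first register, from its last bit to its first.
3. Copy the second register into the first.
4. Erase the second register, from its last bit to its first.

One register always holds a complete trace, so different edges give internally disjoint paths. Put $o=(0,\hat0,0)$.

Given a valid counter, being a node is a conjunction of conditions on $O(1)$ coordinates each. They say that entries are binary, that the complete trace is consistent and has the required flag (either flag, if the counter is zero), that the other register holds the required prefix, and that all remaining entries vanish. Each bit written or erased is a function of at most two other bits that are present. Ends are recognized from the flags. Hence the correct claim of a node is determined by the counter and $O(1)$ other coordinates. This proves (a).

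For (b), let an assignment reject every claim if it exhibits an invalid counter or a violated condition. If it contains the coordinates that determine the correct claim, let it reject all other claims. □

Next we adapt the construction of Hirsch, Papadimitriou, and Vavasis [14]. Take a Euclidean space with an orthonormal basis $(e_w)$, indexed by any finite set containing the nodes. Let $\Gamma$ be the union of the segments $[e_v,e_w]$ over all edges, and let $r(x)$ be the distance from $x$ to $\Gamma$. Give each edge path length one. For $y\in\Gamma$, let $\operatorname{sh}(y,t)$ be the point reached by moving a signed path length $t$, stopping at ends.

Suppose that $r(x)\le1/10$ and that a nearest point lies on $[e_v,e_w]$. Then $\max\{x_v,x_w\}\ge2/5$, and all other coordinates are at most $1/10$. So the point

$$\pi(x)=\frac{(x-\mathbf 1/10)_+}{\|(x-\mathbf 1/10)_+\|_1}$$

lies on the same edge. Writing $r=r(x)$, define

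$$T(x)=\begin{cases}\operatorname{sh}(\pi(x),2-80r)&\text{if }r\le1/20,\\ (2-20r)\operatorname{sh}(\pi(x),-2)+(20r-1)e_o&\text{if }1/20\le r\le1/10,\\ e_o&\text{if }r\ge1/10.\end{cases} \tag{5.1}$$

If a largest coordinate of $x$ belongs to a node, then (5.1) can be evaluated from the chart of that node. If no coordinate exceeds $1/10$, then $T(x)=e_o$.

**LEMMA 5.2.** *The map $T$ is Lipschitz with an absolute constant $C\ge20$. If no node in the support of $x$ has a solution in its chart, then $\|x-T(x)\|\ge1/100$.*

*Proof.* Two points of $\Gamma$ at path distance $t\in[0,\infty]$ have Euclidean distance between $\min\{t,1\}/2$ and $\sqrt2\,t$. This is seen by considering equal, adjacent, and disjoint edges. The shift is nonexpansive in each argument for the path distance. The map $\pi$ is Lipschitz, because its numerator has at most two nonzero entries and its denominator is at least $3/10$. Since $r$ is Lipschitz and the formulas in (5.1) agree at the transitions, the first assertion follows.

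Suppose that $\|x-T(x)\|<1/100$. By hypothesis, the only end that can stop a shift in (5.1) is $o$.

If $T(x)\in\Gamma$, then $r(x)<1/100$. So $T(x)$ is more than $6/5$ ahead of $\pi(x)$. Its path distance from a point $y\in\Gamma$ nearest to $x$ then exceeds $1/5$. This gives $\|y-T(x)\|>1/10$, whereas the triangle inequality gives $\|y-T(x)\|<1/50$.

If $T(x)\notin\Gamma$, the second case of (5.1) applies and the backward shift does not reach $e_o$. Then $T(x)$ vanishes on the support of $\pi(x)$, where the coordinates of $x$ exceed $1/10$. This is again a contradiction. □

A whole word is too long to be part of a pure strategy. As in [1, 4, 21], a player will present only a random portion of it. Take $M=\binom{D+2}3$ with $D=\Theta(\ell^{1/3})$, and fix $I_0\subset\mathbb F$ with $|I_0|=D$. By evaluation on $I_0^3$, we identify words with symmetric polynomials $f(x,y,z)$ over $\mathbb F$ of degree less than $D$ in each variable.

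A *slice* of *type* $i\in\mathbb F$ is a pair $(i,g)$, where $g$ is a symmetric bivariate polynomial of degree less than $D$ in each variable. The slices of a word $f$ are $f_i=(i,f(i,\cdot,\cdot))$. Two distinct words have equal slices for fewer than $D$ types. Slices $(i,g)$ and $(j,h)$ are *adjacent* if $g(j,\cdot)=h(i,\cdot)$. Any two slices of one word are adjacent. The following converse uses the clique argument of Raz and Safra [20].

**LEMMA 5.3.** *Let $0<\beta<1$. Let $\mu$ be a rational measure on slices with total mass at most one and mass at most $\beta/D$ on each type. In time polynomial in the number of slices and the size of $\mu$, one can compute a list of at most $\beta^{-1/4}$ words with the following property. The adjacent pairs that are not slices of a common listed word have $\mu\times\mu$ measure at most $4\beta^{1/4}$.*

*Proof.* Suppose that $(i,g)$ and $(j,h)$ are not adjacent, and let $(k,e)$ be adjacent to both. By symmetry, $g(j,k)=e(i,j)=h(i,k)$. So $k$ is a root of the nonzero polynomial $g(j,\cdot)-h(i,\cdot)$. Thus the common neighbors of two nonadjacent slices have mass at most $\beta$.

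We refine the trivial partition of the slices until all parts are cliques. If a part $Y$ is not a clique, choose $v\in Y$ whose neighborhood $V$ in $Y$, which contains $v$, is not all of $Y$.

If $\mu(V)\le\sqrt\beta$, split off $\{v\}$. This separates adjacent ordered pairs of measure at most $2\mu(v)\sqrt\beta$. Otherwise, split $Y$ into $V$ and $Y\setminus V$. Each member of $Y\setminus V$ has neighbors of mass at most $\beta\le\sqrt\beta\,\mu(V)$ in $V$. So adjacent pairs make up at most a fraction $\sqrt\beta$ of the pairs separated in this step. No pair is separated twice. In total, adjacent pairs of measure at most $3\sqrt\beta$ are separated.

The final cliques of mass at most $\beta^{1/4}$ contain pairs of total measure at most $\beta^{1/4}$. There are at most $\beta^{-1/4}$ other cliques. Each of them contains slices $(i,g_i)$, $i\in I$, of $D$ distinct types. Interpolate a polynomial $f$ with $f(i,\cdot,\cdot)=g_i$ for $i\in I$. It is symmetric in its last two variables. Since $f(i,j,\cdot)=f(j,i,\cdot)$ on $I^2$, it is a word. Any $(k,e)$ in the clique satisfies $e(i,\cdot)=g_i(k,\cdot)=f(k,i,\cdot)$ for all $i\in I$, so it equals $f_k$. These words form the list. □

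## 6. Games with at most two winners.

We first construct a three-player game. It simulates a repeated match in which two players play an imitation game [18] for $T$ and the third is paid for proposing improvements. Such a critic appears in repeated and stochastic games in [5, 11]. Here the whole match must fit into a normal-form game of subexponential size. Local claims are checked by letting the other players refute them, as in refereed games [10]. Types are kept spread out by a device that goes back to [2].

Fix $\eta>0$. Put

$$c_0=\big(100(1+C)\big)^{-2},\qquad s=\lceil8/c_0\rceil,\qquad U=28s+1.$$

Choose integers $L$ and $J$ such that

$$L\ge\frac{1024}{\eta c_0^2},\qquad\zeta:=\frac{14U}J\le\min\Big\{\frac\eta L,\frac{c_0}{64}\Big\}.$$

*The match.* Each player has a type $i$ and uses only slices of that type. An *item* consists of a slice, called its *anchor*, and a claim. Adding to the anchor the type-$i$ slices of the words in the claim gives the item's *claimed chart*. A *bundle* is a list of at most $s$ items. It represents the vector $\frac1s\sum e_\sigma$, where the sum runs over its anchors $\sigma$.

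For a bundle $a$, let $\tilde T(a)$ be given by (5.1), using the claimed chart of the first item whose anchor has largest weight, and using $o_i$ for $o$. Put $\tilde T(a)=e_{o_i}$ if the bundle is empty or if the equalities in the claimed chart cannot be those of a chart.

There are $L$ rounds, each with three tables. At table $p$, player $p$ is the critic, and the other two are the row and column players, in numerical order. The row player submits a bundle $a$, the column player a bundle $b$, and the critic bundles $a'$ and $b'$. The row and column players pay the critic, respectively,

$$\|a-b\|^2-\|a'-b\|^2\qquad\text{and}\qquad\|b-\tilde T(a)\|^2-\|b'-\tilde T(a)\|^2. \tag{6.1}$$

The squares are expanded formally. We set $\langle e_\sigma,e_{\sigma'}\rangle=1$ for equal slices of one player and for adjacent slices of different players, and $0$ otherwise.

In a round, each player submits four bundles. She *displays* their claimed charts and $o_i$, which makes at most $U$ slices. Her *shape* consists of the sizes of her bundles and the equalities among her displayed slices.

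At the end of the round, a scale $j\in\{1,\dots,J\}$ is drawn uniformly. Each player then submits a list of at most $2UJ^j$ slices, her *probes*. She is told $j$, the three shapes, and which of her probes are adjacent to which slices displayed by the others. She is told nothing else.

A *plan* specifies the bundles, and the probes for each scale, as functions of what the player was told in earlier rounds. The number of slices occurring in a plan, displayed or probed and counted with multiplicity, is bounded by a constant $W$ that depends only on $\eta$.

*The normal form.* Choose integers $R\ge4/\eta$ and $B\ge2W/\eta$. Then choose $\beta$, the reciprocal of a fourth power, so small that

$$16W^2\beta^{1/4}+(3Q^2+2QW+2W^2)\beta\le\eta,\qquad Q:=(6B+1)(\beta^{-1/4}+1). \tag{6.2}$$

Let $q$ be the least power of two with $q\ge RD/\beta$.

An *opening* of the coordinate $(x,y,z)\in I_0^3$ is a univariate polynomial $\varphi$ of degree less than $D$. It asserts the value $\varphi(x)$, and it *fits* the slice $(i,g)$ if $\varphi(i)=g(y,z)$. The true opening $f(\cdot,y,z)$ fits every slice of $f$. A *certificate* consists of openings of at most $c\log\ell$ distinct coordinates. It *refutes* an item if all its openings fit the anchor and the asserted assignment rejects the claim.

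A pure strategy consists of a type, a plan of that type, at most $Q$ certificates, and a *trap* $Z\subset\mathbb F$ with $|Z|\le2q/R$. A player is *disqualified* if her type lies in another player's trap, or if another player's certificate refutes an item of her plan.

If somebody is disqualified, the remaining players win. Otherwise the match is played, and the players with a positive total balance win. The balances add up to zero, so **the three players never all win**. The payoff of a player is her probability of winning.

There are $2^{O(\ell^{2/3}\log\ell)}$ pure strategies. The winners of a match depend only on its shapes and adjacencies, through a finite table that is independent of the instance. So the game can be written down in time $2^{O(\ell^{2/3}\log\ell)}$.

**THEOREM 6.1.** *Given rational mixed strategies of two players, one can compute a list of words in time polynomial in their size and that of the game, with the following property. Either the list contains a solution, or the third player has a mixed strategy that wins with probability at least $1-5\eta$.*

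*Proof.* Call the two players the *opponents* and the third the *deviator*.

*Step 1. The list, the trap, and the certificates.* Let the deviator's trap $Z$ consist of the types that some opponent uses with probability greater than $R/q$. Then $|Z|\le2q/R$. For a slice $\sigma$, define

$$\mu(\sigma)=\frac1{2W}\sum_{\text{opponents}}\Pr[\text{her type is not in }Z\text{ and }\sigma\text{ occurs in her plan}].$$

This measure satisfies the hypotheses of Lemma 5.3. Let $\mathcal L_0$ be the resulting list together with $o$. Obtain $\mathcal L_{k+1}$ from $\mathcal L_k$ by adding the charts of its nodes. Our list is $\mathcal L_B$, which has at most $Q$ members. Assume from now on that it contains no solution.

Call a type *ambiguous* if two members of $\mathcal L_B$ have the same slice of that type. There are at most $Q^2D$ such types. For $k=0,\dots,B-1$, consider the slices of unambiguous type of the members of $\mathcal L_{k+1}\setminus\mathcal L_k$. These $B$ sets are disjoint, so one of them, $\mathcal B$, has $\mu(\mathcal B)\le1/B$. For the corresponding $k$, put $\mathcal L=\mathcal L_k$.

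For each $f\in\mathcal L$, the deviator carries the true openings of the assignment given by Lemma 5.1(b).

Call a pure strategy of an opponent *regular* if its type is unambiguous and outside $Z$, none of its items is refuted by these certificates, and none of its slices lies in $\mathcal B$. In a regular strategy, give the slice of $f\in\mathcal L$ the *symbol* $f$. Give every other slice a *private* symbol, consisting of the slice and its owner's name. Regularity has the following consequence.

$(*)$ *If an anchor has a symbol $f\in\mathcal L$, then $f$ is a node, its chart lies in $\mathcal L$, and the claimed chart carries exactly the symbols of that chart.*

We first analyze an *ideal match*, in which slices are replaced by symbols and adjacency by equality. Irregular strategies are replaced by a plan with empty bundles and no probes. The deviator uses words directly. Her anchors will be nodes of $\mathcal L$ with correct claims, and her probes will belong to $\mathcal L$.

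*Step 2. One ideal round.* Suppose that the opponents' moves are independent, with known distributions. We show that the deviator can obtain an expected balance of at least $c_0/2$.

Let $\Pi$ be the orthogonal projection onto the coordinates of the nodes of $\mathcal L$. Let $y$ be a bundle of one player, and let $v$ be an independent vector of an opponent other than that player. By $(*)$, only these coordinates contribute to $\langle y,v\rangle$. Hence

$$\mathbb E\|y-v\|^2=\mathbb E\|y-\Pi\mathbb Ev\|^2+\text{a term that does not depend on }y. \tag{6.3}$$

The vector $\Pi\mathbb Ev$ is nonnegative and has mass at most one. By drawing $s$ independent samples from it, where a sample may be empty, we see that the deviator has a bundle within squared distance $1/s$ of it. She uses such a bundle in each of her four positions, with $v=b$ or $v=\tilde T(a)$ as appropriate.

By (6.3), she pays at most $1/s$ in expectation at each of the two tables where she is not the critic. As the critic, she receives at least $\mathcal R-2/s$, where

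$$\mathcal R=\mathbb E\|a-\bar b\|^2+\mathbb E\|b-\bar t\|^2,\qquad\bar b=\Pi\mathbb Eb,\qquad\bar t=\Pi\mathbb E\tilde T(a).$$

We claim that, for every possible $a$,

$$\|\Pi\tilde T(a)-T(\bar b)\|\le C\|a-\bar b\|. \tag{6.4}$$

This is clear if $\|a-\bar b\|>1/10$, because $C\ge20$. Otherwise, each private symbol has weight at most $1/10$ in $a$. Then either every anchor of largest weight is a node of $\mathcal L$, or all weights are at most $1/10$. In both cases, using $(*)$, we have $\Pi\tilde T(a)=T(a)$. So (6.4) follows from Lemma 5.2.

By (6.4), $\|\bar t-T(\bar b)\|\le C\sqrt{\mathcal R}$. Also, $\|\bar b-\bar t\|\le\|\mathbb Eb-\bar t\|\le\sqrt{\mathcal R}$. The charts of the nodes of $\mathcal L$ contain no solution, so Lemma 5.2 gives

$$1/100\le\|\bar b-T(\bar b)\|\le(1+C)\sqrt{\mathcal R}.$$

Thus $\mathcal R\ge c_0$, and the expected balance is at least $c_0-4/s\ge c_0/2$.

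*Step 3. Many ideal rounds.* The opponents might become correlated through matching symbols that the deviator has not probed. The random scale makes this unlikely. To prove it, we define a *censored* version of the ideal match, together with a *record*, by induction on the rounds. We maintain two properties:

(i) Conditionally on the record, the opponents' pure strategies are independent.

(ii) What an opponent has been told is a function of the record and her own pure strategy.

Given the record $h$ before a round, the deviator chooses her bundles by Step 2, using the conditional distributions. For $f\in\mathcal L$, let $p(f)$ be the sum over the two opponents of the conditional probability of displaying $f$. Then $\sum_fp(f)\le2U$. At scale $j$, her probes are the members of

$$\mathcal H_j=\{f\in\mathcal L\mid p(f)\ge J^{-j}\}.$$

There are at most $2UJ^j$ of them.

In the censored match, a symbol outside $\mathcal H_j$ that is displayed by an opponent is treated as matching nothing of the other players. This applies both to the payments and to the answers to probes. We append to the record the scale $j$, the shapes, and the positions and identities of the symbols of $\mathcal H_j$ displayed by each opponent.

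Given $h$ and $j$, the new entries about an opponent depend only on her own pure strategy. This preserves (i). The deviator's move is a function of $h$, so censoring preserves (ii). The deviator can reconstruct the record from what she is told. Her censored balance in the round is determined by the new record.

Say that a *discrepancy* occurs if an opponent displays a symbol outside $\mathcal H_j$ that another player displays or probes. Such a symbol belongs to $\mathcal L$. We bound the probability of a discrepancy, given $h$, in two parts.

First, the ranges $J^{-j-1}\le p(f)<J^{-j}$ are disjoint for different $j$. Since $j$ is uniform, an opponent displays a symbol in the selected range with probability at most $2U/J$.

Second, fix $j$ and one opponent. The other two players display or probe at most $6UJ^j$ symbols, and by (i) and (ii) these are independent of her move. She displays one of them with $p(f)<J^{-j-1}$ with probability at most $6U/J$.

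So a discrepancy has conditional probability at most $14U/J=\zeta$.

A balance in one round, censored or not, lies in $[-8,8]$. Hence the deviator's censored balance has conditional mean at least $c_0/2-16\zeta\ge c_0/4$. Its deviations from these means are martingale differences with variance at most $64$. By Chebyshev's inequality, her total is nonpositive with probability at most $1024/(Lc_0^2)\le\eta$.

The censored and ideal matches coincide until the first discrepancy, and one occurs with probability at most $L\zeta\le\eta$. In situations not covered above, let the deviator use empty bundles and no probes. She then wins the ideal match with probability at least $1-2\eta$.

*Step 4. The actual game.* The deviator draws her type $i$ uniformly and replaces each word $f$ of her ideal plan by $f_i$. These words lie in $\mathcal L_B$. Neither they, nor her trap, nor her certificates depend on $i$. We exclude the following events.

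- Her type lies in an opponent's trap. The probability is at most $4/R\le\eta$.
- One of her items is refuted. Her claims are correct, so a certificate that rejects one of them contains a false opening. This opening fits for fewer than $D$ values of $i$. The probability is at most $2QW\beta$.
- Her type is ambiguous, or an opponent has an ambiguous type outside $Z$. The probability is at most $3Q^2\beta$.
- An opponent with type outside $Z$ has a slice in $\mathcal B$. The probability is at most $2W/B\le\eta$.
- The opponents have types outside $Z$ and hold adjacent slices that are not slices of a common member of $\mathcal L$. By independence and Lemma 5.3, the probability is at most $16W^2\beta^{1/4}$.
- One of her slices $f_i$ is adjacent to an opponent's slice $(j,g)\ne f_j$. For a given pair, this happens for fewer than $D$ values of $i$. The probability is at most $2W^2\beta$.

By (6.2), these probabilities add up to at most $3\eta$. Outside these events, the deviator is not disqualified. If an opponent is disqualified, she wins. Otherwise both opponents are regular. Then slices of one player are equal, and slices of different players are adjacent, exactly when their symbols are equal. So the actual match coincides with the ideal one. Her probability of losing is therefore at most $5\eta$. □

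**THEOREM 6.2.** *Assume* (H). *Fix $m\ge3$ and $\varepsilon<1-2/m$. No polynomial-time algorithm finds, in every $m$-player normal-form game with payoffs in $[0,1]$, a profile with average regret at most $\varepsilon$. In particular, none finds an $\varepsilon$-equilibrium.*

*Proof.* Choose $\eta>0$ with $1-2/m-5m^2\eta>\varepsilon$. Let every triple of players play its own copy of the three-player game, with independent scales. A pure strategy lists a pure strategy for each triple containing the player. Her payoff is the probability that she wins in all of these triples. This game can be constructed in time $2^{O(\ell^{2/3}\log\ell)}$.

Three players cannot all win in the triple that they form. Hence $\sum_iu_i\le2$.

Given a mixed profile, compute the list of Theorem 6.1 for every triple and every choice of deviator, using the marginal strategies for that triple. Suppose that no list contains a solution. Then each player can deviate in all her triples at once and obtain a payoff of at least $1-5m^2\eta$. So the average regret is at least $1-5m^2\eta-2/m>\varepsilon$.

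A profile with average regret at most $\varepsilon$ therefore yields a solution. A polynomial-time algorithm for finding one would contradict (H). □

Theorems 4.2 and 6.2 prove (1.1). We finish by returning to a single simplex.

**COROLLARY 6.3.** *Assume* (H). *Fix $m\ge3$ and $\varepsilon<1-2/m$. No polynomial-time algorithm finds a point with gap at most $\varepsilon$ for all the operators of Corollary* 2.2.

*Proof.* Given a game, let $\mathcal S$ be the simplex of distributions on its pure profiles. Taking marginals maps $\mathcal S$ linearly onto $X$. Compose each argument of (4.1) with this map, for $\rho_i=1/m$. The resulting operator $-P$ has polynomial size and Bernstein coefficients in $[-1,0]$. By (4.2), its gap is the average regret of the marginals. Apply Theorem 6.2. □

## 7. Final remarks.

When $P=0$, Theorem 3.2 says that stationary points solve the monotone problem, as in [3]. When a polynomial is added, the guaranteed gap is proportional to its range $\omega$ and does not depend on the size of the monotone part. Under (H), and for $m\ge3$, no reformulation that can be processed in polynomial time improves the constant $\varepsilon_m$ by more than $2^{1-m}/m$.

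We have not located the threshold inside the interval (1.1). Sections 2–4 also apply to $m=2$, but in that case our lower bound says nothing.

The exponent in the running time of Algorithm 4.1 depends on $m$ and $\delta$, so the algorithm is of theoretical interest only. We do not know whether its accuracy can be attained in polynomial time when $m$ is part of the input. Problem (3.1) needs no search over weights and can be given to any bound-constrained solver. Its practical behavior has not been tested.
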